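# Tiebout Sorting with Majority Voting on Trees, Grids and Peak-Pit Condorcet Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Clearwater, Puppe and Slinko (2015) studied majority voting and committee selection for intermediate preferences on median graphs. We ask whether a society can be divided into exactly $k$ nonempty communities with distinct policies, so that everybody lives in the community whose policy she likes best and every policy is a weak Condorcet winner among its residents. Preferences are strict and concern policies only, and $k$ is at most the number of distinct first choices. We prove that such a division exists, and can be found in polynomial time, on every peak-pit Condorcet domain. This covers single-crossing profiles on trees and all connected Condorcet domains. We also prove existence for all intermediate profiles on products of trees, including grids of any dimension. For preferences single-peaked on a tree, existence can fail with $k=3$. The case of arbitrary intermediate profiles on median graphs remains open.

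## 1 Introduction

Tiebout (1956) observed that citizens who disagree about a public policy can sort themselves into communities offering different policies. If each community decides by majority, then its policy depends on its residents, and its residents depend on the policies of all communities. A median voter theorem solves this problem for one community. With several communities it only says what each would choose if nobody moved.

The classical existence results are one-dimensional. Westhoff (1977) treated a local public goods economy with a continuum of consumers ordered by a single-crossing condition. Barberà and Beviá (2002, 2006) located a fixed number of facilities on a line, for finitely many single-peaked voters, so that each location is supported by a majority of its users and nobody wants to change facility. Their second paper even lets a voter anticipate her effect on the facility she joins. In higher dimensions equilibria may fail to exist (Caplin and Nalebuff, 1997). Savvateev, Sorokin and Weber (2018) obtain multidimensional free-mobility equilibria in a different model, with a continuum of agents and prohibitively costly small communities.

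For a single community the line is no longer the limit. Single-crossingness extends to trees (Kung, 2015), and the representative voter theorem holds for intermediate preferences on median graphs (Demange, 2012). Clearwater, Puppe and Slinko (2015) showed that such preferences form Condorcet domains, and Puppe and Slinko (2019) showed that every closed Condorcet domain arises in this way. To select several representatives, Clearwater et al. used the Chamberlin–Courant rule; see Constantinescu and Elkind (2021) for a corrected algorithm on trees. That rule assigns every voter to her favourite committee member. However, it needs numerical misrepresentation values, and a constituency may prefer by a majority to replace its representative.

Here we prove a $k$-community counterpart of the median voter theorem. We call a committee a *Tiebout committee* if each member has a nonempty constituency and is a weak Condorcet winner in it. All communities have the same alternatives available, there is no congestion or production, and voters take policies as given. We show that Tiebout committees of all sizes, from one up to the number of distinct first choices, exist in two settings.

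The first is that of peak-pit Condorcet domains, where we also give a polynomial-time algorithm (Theorem 3.4). These domains include single-peaked preferences on a line, single-crossing preferences on trees, and the tiling domains of Danilov, Karzanov and Koshevoy (2012). They also include intermediate profiles on any median graph, provided that no two overlapping pairs of alternatives are reversed along the same edge. The second setting is that of arbitrary intermediate profiles on products of trees (Theorem 3.8). To our knowledge, existence is new even for single-crossing profiles on trees. We do not settle it for arbitrary intermediate profiles on all median graphs.

If voters rank the vertices of a tree by distance, existence is easy. On a tree, a point minimizing total distance to a group is a weak Condorcet winner for that group (Hansen and Thisse, 1981), so an optimal $k$-median will do. Ordinal preferences supply no such objective. Indeed, we construct a profile that is single-peaked on a tree, so that every group of voters has a weak Condorcet winner, but has no Tiebout committee of size three (Theorem 3.9).

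Our question is related to the existence of stable coalition structures on lines and trees (Greenberg and Weber, 1993; Demange, 1994). There, policies need not be majority winners and the number of communities is not prescribed. It is also related to locally stable and core-stable committees (Aziz et al., 2017; Pierczyński and Skowron, 2022). Those notions protect groups that reach a fixed quota, whereas ours protects a majority within each constituency, whatever its size.

## 2 Preliminaries

### 2.1 Profiles and Condorcet domains

Let $A$ be a set of $m$ alternatives and $V$ a set of $n\ge1$ voters. A *profile* $P$ gives each voter a strict linear order on $A$. We write $V_{ab}$ for the set of voters who prefer $a$ to $b$. The first alternative of an order is its *top*, and $t(P)$ is the number of distinct tops in $P$.

For $S\subseteq V$, we say that $a$ *beats* $b$ *in* $S$ if $|S\cap V_{ab}|>|S\cap V_{ba}|$. An alternative that is not beaten in $S$ is a *weak Condorcet winner* of $S$.

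A *domain* $\mathcal D$ is a nonempty set of linear orders on $A$, and $\mathcal D|_Y$ is its restriction to $Y\subseteq A$. The orders occurring in $P$ form the domain $\mathcal D(P)$, and $P$ is a profile *over* $\mathcal D$ if $\mathcal D(P)\subseteq\mathcal D$.

A *Condorcet domain* is one over which the strict majority relation is always transitive. The following two conditions are known to be equivalent to this (Sen, 1966; Puppe and Slinko, 2019):

- no three orders restrict to $abc$, $bca$, $cab$ on a triple of alternatives;
- every triple has a member that is never first, never middle, or never last in that triple.

**Definition 2.1.** A domain is *peak-pit* if every triple has a member that is never first or a member that is never last in that triple. It is *connected* if any two of its orders are joined within the domain by a sequence of swaps of adjacent alternatives.

The majority relation of three orders from a Condorcet domain is a linear order, called their *median*. A Condorcet domain is *closed* if it contains all such medians. By a *comparison* we mean a statement $a\succ b$. The next lemma is standard.

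**Lemma 2.2.**

(i) *Let $\mathcal D$ be a closed Condorcet domain. If any two comparisons from a family, not necessarily distinct, hold together in some order of $\mathcal D$, then the whole family holds in some order of $\mathcal D$.*

(ii) *Every peak-pit domain $\mathcal D$ lies in a closed peak-pit domain $\overline{\mathcal D}$ such that two comparisons hold together in an order of $\overline{\mathcal D}$ only if they do so in an order of $\mathcal D$.*

*Proof.* (i) Use induction on the size of the family. Given at least three comparisons, take three orders, each satisfying all but a different one of them. Their median satisfies them all.

(ii) Two comparisons that hold in the median of three orders hold together in one of the three. "Never first" and "never last" each forbid a pair of comparisons, so adding a median keeps the domain peak-pit. Repeat until the domain is closed. ∎

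### 2.2 Median graphs and their products

A connected graph is a *median graph* if, for any three vertices, exactly one vertex lies on a shortest path between each two of them. A set of vertices is *convex* if it contains all shortest paths between its members.

**Definition 2.3.** A profile is *intermediate* on a median graph with vertex set $V$ if all sets $V_{ab}$ are convex. An edge joining $V_{ab}$ to $V_{ba}$ is an *$ab$-cut*. An intermediate profile on a tree is called *single-crossing* on that tree.

If $P$ is intermediate on a median graph, then $\mathcal D(P)$ is a closed Condorcet domain (Clearwater et al., 2015; Puppe and Slinko, 2019).

In the *Cartesian product* $G_1\square G_2$, two vertices are adjacent if they agree in one coordinate and are adjacent in the other. A product of median graphs is median, and its convex sets are products of convex sets. Grids are products of paths. For products we shall need the following part of the decomposition theorem of Gallai (1967).

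**Theorem 2.4 (Gallai).** *Colour the pairs of a finite set with at least two elements red and blue, so that both colours form connected spanning graphs. Then the set has a partition into at least two parts with these properties:*

(i) *all pairs joining two given parts have the same colour;*

(ii) *any two pairs of the same colour, neither lying inside a part, are linked by a sequence of steps $ab\to ac$ in which $ab$ and $ac$ have the same colour and $bc$ has the other.*

## 3 The Tiebout property

A *committee* is a nonempty set $W\subseteq A$. The *constituency* of $x\in W$ is the set of voters who prefer $x$ to all other members of $W$.

**Definition 3.1.** A committee is a *Tiebout committee* if each member has a nonempty constituency and is a weak Condorcet winner of it among all alternatives in $A$. A domain is a *Tiebout domain* if every profile $P$ over it has a Tiebout committee of size $k$ for each $k=1,\dots,t(P)$.

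At $k=t(P)$ everybody can have her first choice, so there is no reason to go further.

**Example 3.2.**

**(a) One community.** A Tiebout committee of size one is a weak Condorcet winner. If three voters have the order $abc$ and two have $bca$, the only such committee is $\{a\}$. The Chamberlin–Courant rule with Borda misrepresentation selects $\{b\}$.

**(b) Representative voters.** Let $P$ be intermediate on a median graph and let $W$ be a Tiebout committee. Each constituency is an intersection of convex sets. It is therefore convex, and its orders form a closed domain. If its size is odd, Lemma 2.2(i) shows that its majority relation is the order of one of its own voters. The committee member is then the top of this representative voter.

On a closed domain, alternatives that are never ranked first can be discarded.

**Lemma 3.3.** *Let $X$ be the set of tops of a closed Condorcet domain $\mathcal D$, and let $P$ be a profile over $\mathcal D$. Every Tiebout committee of the restriction of $P$ to $X$ is a Tiebout committee of $P$.*

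*Proof.* Suppose that $x\in X$ is beaten in $S\subseteq V$. Count each voter of $S$ twice, and add one voter whose order lies in $\mathcal D$ and has top $x$. Any two majorities in this odd electorate intersect. By Lemma 2.2(i), its majority relation belongs to $\mathcal D$ and so has a top $x'\in X$. Since $x$ is still beaten, $x'\ne x$. The added voter prefers $x$ to $x'$, so $x'$ beats $x$ already in $S$. ∎

Our main result is proved in Section 4.

**Theorem 3.4.** *Every peak-pit domain is a Tiebout domain. Given a profile $P$ with $\mathcal D(P)$ peak-pit and an integer $1\le k\le t(P)$, a Tiebout committee of size $k$ can be found with $O(knm^3)$ operations.*

**Corollary 3.5.** *Let $P$ be intermediate on a median graph $G$. Suppose that $G$ is a tree, or that no edge is both an $ab$-cut and an $ac$-cut for distinct $a,b,c$. Then $\mathcal D(P)$ is peak-pit, and hence a Tiebout domain.*

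*Proof.* Suppose that a triple $\{a,b,c\}$ violates the peak-pit condition. One of its members, say $a$, is never middle. Each of $b$ and $c$ is sometimes first and sometimes last, so exactly the orders $abc$, $acb$, $bca$, $cba$ occur.

Then $V_{ab}=V_{ac}$ is a nonempty proper subset of $V$, so some edge is a cut for both pairs. Moreover, the partitions $\{V_{ab},V_{ba}\}$ and $\{V_{bc},V_{cb}\}$ have four nonempty intersections. In a tree each partition would come from deleting one edge, and deleting two edges leaves only three components. Thus both hypotheses fail. ∎

On connected domains, excluding Condorcet's paradox is exactly what is needed for any number of communities.

**Corollary 3.6.** *A connected domain $\mathcal D$ is a Condorcet domain if and only if $\mathcal D|_Y$ is a Tiebout domain for every nonempty $Y\subseteq A$.*

*Proof.* Let $\mathcal D$ be Condorcet. One adjacent swap cannot move an alternative from first to last in a triple. Hence a never-middle member is always first or always last, and $\mathcal D$ and its restrictions are peak-pit. Conversely, the profile $abc$, $bca$, $cab$ has no Tiebout committee of size one. ∎

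Intermediate profiles on grids need not be peak-pit, as the four orders in the proof of Corollary 3.5 show. To handle them we use clones (cf. Elkind, Faliszewski and Slinko, 2012). A set $C\subseteq A$ is a *clone set* of $\mathcal D$ if its members are consecutive in every order of $\mathcal D$.

**Lemma 3.7.** *Let $A$ be partitioned into clone sets $C_1,\dots,C_s$ of $\mathcal D$, and let $A'$ contain one element of each. If $\mathcal D|_{A'}$ and all $\mathcal D|_{C_i}$ are Tiebout domains, then so is $\mathcal D$.*

*Proof.* Let $P$ be a profile over $\mathcal D$ with $t_i$ distinct tops in $C_i$. Let $t'$ be the number of indices with $t_i>0$.

If $k\le t'$, take a Tiebout committee of size $k$ for the restriction to $A'$. Replace each member by a weak Condorcet winner of its constituency within its clone set. This changes neither the constituencies nor the comparisons between different clone sets, so the result is a Tiebout committee.

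If $t'<k\le t(P)$, write $k$ as a sum of integers $1\le k_i\le t_i$ over the indices with $t_i>0$. In each such $C_i$ take a Tiebout committee of size $k_i$ for the voters whose tops lie in $C_i$. These voters prefer all of $C_i$ to everything else, so the union is a Tiebout committee. ∎

**Theorem 3.8.** *If $P$ is intermediate on a Cartesian product of trees, then $\mathcal D(P)$ is a Tiebout domain.*

*Proof.* By Corollary 3.5, it suffices to show that the assertion passes from median graphs $G_1$ and $G_2$, with vertex sets $V_1$ and $V_2$, to $G_1\square G_2$. We use induction on $m$, the case $m=1$ being trivial. Deleting alternatives preserves intermediateness. By Lemmas 3.3 and 3.7 we may therefore assume that every alternative is a top, and that there is no clone set $C$ with $1<|C|<m$.

Both $V_{ab}$ and its complement are nonempty and convex. Thus $V_{ab}$ has the form $H\times V_2$ or $V_1\times H$, and we colour the pair $ab$ red or blue accordingly. If only one colour occurs, then $\mathcal D(P)$ comes from an intermediate profile on one factor and we are done. Assume that both occur. We have the rule

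$$\text{if $ab$ and $ac$ have one colour and $bc$ has the other, then } V_{ab}=V_{ac}. \tag{1}$$

Indeed, $V_{ab}\cap V_{bc}\subseteq V_{ac}$, and the nonempty set $V_{bc}$ restricts only the other coordinate. Hence $V_{ab}\subseteq V_{ac}$, and the reverse inclusion is symmetric.

If the red graph were disconnected, (1) would make any component containing a red edge a forbidden clone set. The same holds for blue, so Theorem 2.4 applies. By (1), all red pairs joining different parts induce the same partition $\{V_{ab},V_{ba}\}$ of $V$, and so do all blue pairs joining different parts.

Let $b,c$ lie in one part and $a$ outside it. Then $V_{ab}$ equals $V_{ac}$ or $V_{ca}$, and a voter with top $a$ rules out the latter. So the parts are clone sets, and hence singletons.

It follows that two partitions, one for each coordinate, determine all comparisons. They divide $V$ into four classes with one order each, so $m\le4$. Both colour graphs are connected, so $m\ge4$. Thus $\mathcal D(P)$ consists of four orders with distinct tops, and each comparison holds in exactly two of them.

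Consider any profile over this domain. For $k=1$ a weak Condorcet winner exists, since the domain is Condorcet. For $k\ge2$, elect the tops of the $k$ most frequent orders. The constituency of a member contains the voters of its own order and those of at most one other order, which is no more frequent. At least half of the constituency ranks the member first, so it is unbeaten. ∎

One might expect these results to follow just from the existence of a weak Condorcet winner in every group of voters. They do not. A profile is *single-peaked on a tree* with vertex set $A$ if every initial segment of every order is connected in that tree. Every group then has a weak Condorcet winner (Demange, 1982).

**Theorem 3.9.** *There is a profile on eight alternatives, with seven distinct tops, that is single-peaked on a tree and has no Tiebout committee of size three.*

*Proof.* The tree has centre $z$ and three arms $a_1a_2$, $b_1b_2b_3$ and $c_1c_2$, each attached to $z$ by its first vertex. The tops are distributed as follows.

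| top | $a_1$ | $a_2$ | $b_1$ | $b_2$ | $b_3$ | $c_1$ | $c_2$ |
|---|---|---|---|---|---|---|---|
| voters | 1000 | 1010 | 1000 | 30 | 984 | 1000 | 1012 |

A voter belongs to the arm containing her top, so the arms have 2010, 2014 and 2012 voters. Among them are 300 *floating* voters, whose orders begin as below and continue in any single-peaked way:

$$80:\ a_1\,z\,b_1\,b_2\,b_3,\qquad 60:\ b_1\,b_2\,z\,c_1\,c_2,\qquad 60:\ b_1\,z\,c_1\,c_2,\qquad 100:\ c_1\,z\,a_1\,a_2.$$

Every other voter ranks her own arm first in a single-peaked way, using $b_2b_3b_1$ if her top is $b_2$. She then ranks $z$, and then the other two arms one after the other, each from the centre outwards. We choose the order of these two arms so that the voters of each arm, floating ones included, are split equally over which comes first.

Suppose that $W$ is a Tiebout committee of size three. An arm containing two members must have its first vertex in $W$. Otherwise these members are $b_2$ and $b_3$, and $b_1$ beats $b_2$ in its constituency by at least 880 votes to 30.

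Suppose that $z\in W$. If exactly one arm has no member, the constituency of $z$ consists of the voters of that arm and at most 300 others. If two arms have no member, it consists exactly of the voters of those two arms, whose numbers differ. In both cases one arm has a majority, and its first vertex beats $z$.

Suppose that $z\notin W$ and some arm has no member. Another arm then has at least two members, including its first vertex $x$. In the constituency of $x$, only the 1000 voters with top $x$ prefer $x$ to $z$. The constituency also contains at least 1005 voters from the empty arm, so $z$ beats $x$.

Hence $W$ has one member in each arm. Counting votes within constituencies gives six implications.

| If $W$ contains | then it contains | because |
|---|---|---|
| $c_2$ | $a_1$ | $a_2$ would lose to $a_1$ by 1020 to 1010 |
| $a_1$ | $b_3$ | $b_1$ would lose to $b_2$ by 1014 to 1000, and $b_2$ to $b_3$ by 984 to 970 |
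| $b_3$ | $c_1$ | $c_2$ would lose to $c_1$ by 1020 to 1012 |
| $c_1$ | $a_2$ | $a_1$ would lose to $a_2$ by 1010 to 1000 |
| $a_2$ | $b_1$ | $b_3$ would lose to $b_2$ by 990 to 984, and $b_2$ to $b_1$ by 1020 to 1014 |
| $b_1$ | $c_2$ | $c_1$ would lose to $c_2$ by 1012 to 1000 |

Thus $c_1\in W$ if and only if $c_2\in W$, a contradiction. ∎

## 4 Algorithmic aspects of Tiebout sorting

This section proves Theorem 3.4. We arrange the relevant alternatives in a rooted tree and build committees for its subtrees from the leaves upwards. Seats are divided among branches by a small optimization problem. The highest members in different branches then compete for the same voters, and the peak-pit condition lets us resolve this competition. The recursion from the leaves is in the spirit of Greenberg and Weber (1993) and Demange (1994).

### 4.1 A tree of alternatives

Let $\mathcal D=\overline{\mathcal D(P)}$ be as in Lemma 2.2(ii). By Lemma 3.3 we may restrict $\mathcal D$ and $P$ to the set $X$ of tops of $\mathcal D$. Some members of $X$ may be the top of no actual voter. No triple in $X$ has a never-first member, so every triple has a never-last member.

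Add a dummy alternative $o$ at the bottom of every order. Also add to $\mathcal D$, but not to $P$, the *reference order*, which ranks $o$ first and then follows voter 1. We write $a<b$, and call $a$ *earlier*, if the reference order ranks $a$ above $b$. If $o<a<b$, then $a$ is never last in $\{o,a,b\}$.

Every triple thus still has a never-last member. It is unique, since otherwise the third member would always be last and could not be a top. We write $[a,b,c]$ when $b$ is the never-last member of $\{a,b,c\}$. Then

$$[a,b,c]\quad\Longrightarrow\quad V_{ab}\subseteq V_{ac}\subseteq V_{bc}. \tag{2}$$

For each $x\in X$ fix an order $\rho_x\in\mathcal D$ with top $x$. We have

$$a,b<x\ \text{ and $\rho_x$ ranks $a$ above $b$}\quad\Longrightarrow\quad[x,a,b], \tag{3}$$

because in this triple $x$ is last in the reference order and $b$ is last in $\rho_x$.

Domains with a never-last member in every triple are known as Arrow's single-peaked domains (see Slinko, 2019). We obtain a tree for them by attaching leaves, as in Trick (1989).

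**Lemma 4.1.** *There is a tree $T$ on $X\cup\{o\}$, rooted at $o$, in which $o$ has one child, every parent is earlier than its children, and $[a,b,c]$ holds whenever $b$ is an inner vertex of the path from $a$ to $c$.*

*Proof.* Let the parent $p(x)$ be the earlier alternative that $\rho_x$ ranks highest. Since $\rho_x$ ranks $o$ last, $o$ has only one child.

Attach the vertices in reference order. Consider a path from the new leaf $x$ to a vertex $a$, with an inner vertex $b$. If $b=p(x)$, apply (3). Otherwise $[x,p(x),b]$ holds by (3), and $[p(x),b,a]$ holds by induction. An order with $x\succ b$ therefore has $p(x)\succ b$, and hence $b\succ a$. This gives $[x,b,a]$. ∎

For $x\in X$, let $T_x$ consist of $x$ and its descendants. Let $N_x$ be the set of voters whose tops lie in $T_x$.

**Corollary 4.2.**

(i) *If a voter prefers $w$ to $x$, then her top lies in the component of $T-x$ containing $w$. In particular, $N_x=V_{x\,p(x)}$ for $x\in X$.*

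(ii) *If $d\in T_x$ and $w\notin T_x$, then $V_{dw}\subseteq V_{xw}$.*

(iii) *If no component of $T-x$ contains the tops of more than half of $S$, then $x$ is a weak Condorcet winner of $S$.*

*Proof.* Parts (i) and (ii) follow from Lemma 4.1 and (2). Part (iii) follows from (i). ∎

### 4.2 Dividing the seats

Let $n_x$ be the number of voters with top $x$, and let $t_x$ be the number of distinct tops of voters in $N_x$. Put $s_x=\sum_y t_y$, summed over the children of $x$. Thus $s_x=t_x-1$ if $n_x>0$, and $s_x=t_x$ otherwise.

For each $x\in X$ and $0\le j\le t_x$ we shall construct a set $W(x,j)\subseteq T_x$ of size $j$. Its *pressure* $\pi(x,j)$ is the number of voters in $N_x$ who prefer $p(x)$ to every member of $W(x,j)$. These are the voters who would pull a member placed at $p(x)$ towards $x$.

An *allocation* at $x$ is an integer vector $\alpha$, indexed by the children of $x$, with $0\le\alpha_y\le t_y$. Its size is $\sum_y\alpha_y$. Define

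$$F(\alpha)=\sum_y\sum_{i=0}^{\alpha_y-1}\pi(y,i),\qquad L(\alpha)=n_x+\sum_y\pi(y,\alpha_y),\qquad M(\alpha)=\max_y\pi(y,\alpha_y),$$

where $M=0$ at a leaf. For $0\le j\le s_x$, fix an allocation $\alpha^{x,j}$ that maximizes $F$ among allocations of size $j$.

**Proposition 4.3.** *The sets $W(x,j)$ can be chosen so that:*

(I) *in the committee $W(x,j)\cup\{p(x)\}$, each member of $W(x,j)$ has a nonempty constituency and is a weak Condorcet winner of it;*

(II) *$\pi(x,j)\le L(\alpha^{x,j})$ whenever $j\le s_x$;*

(III) *$\pi(x,t_x)=0$.*

We prove this by induction from the leaves. Fix $c\in X$ and assume that the sets have been constructed, by the procedure below, for all proper descendants of $c$. Then $F$, $L$ and $M$ are defined at every $x\in T_c$. Let $e_y$ denote the unit vector of a child $y$.

**Lemma 4.4.** *Let $x\in T_c$ and $1\le j\le s_x$, and let $\beta=\alpha^{x,j}-e_y$ be an allocation. Then*

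$$M(\alpha^{x,j-1})\le\pi(y,\beta_y)=M(\beta).$$

*Proof.* Let $\gamma$ be any allocation of size $j-1$. If $\gamma_z<t_z$, then

$$\pi(z,\gamma_z)=F(\gamma+e_z)-F(\gamma)\le F(\alpha^{x,j})-F(\gamma).$$

At least one child $z$ is of this kind, and the others have pressure zero by (III). Hence $M(\gamma)\le F(\alpha^{x,j})-F(\gamma)$. For $\gamma=\beta$ the right-hand side is $\pi(y,\beta_y)$, which gives the equality. For $\gamma=\alpha^{x,j-1}$ it is no larger, since $F(\alpha^{x,j-1})\ge F(\beta)$. ∎

Let $1\le j\le t_x$. The allocations *admissible* for $(x,j)$ are $\alpha^{x,j-1}$ and, if $j\le s_x$, all allocations of the form $\alpha^{x,j}-e_y$. The *threshold* $\theta(x,j)$ is the least integer $u\ge0$ for which some admissible $\beta$ satisfies

$$u+L(\beta)\ge\max\{1,\,2M(\beta)\}. \tag{4}$$

To interpret (4), give one of $j$ seats to $x$ and distribute the others according to $\beta$. If $x$ attracts $u$ voters from outside $N_x$, then (4) says that its constituency is nonempty and has no majority for moving down. The inequality $u\le L(\beta)$ says that it has no majority for moving up.

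**Lemma 4.5.** *Let $x\in T_c$, let $1\le j\le t_x$, and let $u\ge0$ be an integer.*

(i) *If $\theta(x,j)\le u\le L(\alpha^{x,j-1})$, then some admissible $\beta$ satisfies both (4) and $u\le L(\beta)$.*

(ii) *Let $j\le s_x$, $\alpha=\alpha^{x,j}$ and $\alpha_y\ge1$. If $u+n_x+\sum_{z\ne y}\pi(z,\alpha_z)>\pi(y,\alpha_y-1)$, then $u\ge\theta(x,j)$.*

(iii) *If $j>s_x$, then $\theta(x,j)=0$.*

*Proof.* (i) Some admissible $\beta$ satisfies (4). If $u\le L(\beta)$ we are done. Otherwise $\beta\ne\alpha^{x,j-1}$, and Lemma 4.4 gives

$$u>L(\beta)\ge M(\beta)\ge M(\alpha^{x,j-1}).$$

Since $L\ge M$, we get $u+L(\alpha^{x,j-1})>2M(\alpha^{x,j-1})$. So $\alpha^{x,j-1}$ has both properties.

(ii) For $\beta=\alpha-e_y$, the hypothesis and Lemma 4.4 give $u+L(\beta)>2\pi(y,\beta_y)=2M(\beta)$.

(iii) Here $n_x>0$, and $\alpha^{x,j-1}$ gives $t_y$ seats to every child $y$. So $L\ge1$, and $M=0$ by (III). ∎

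### 4.3 Placing the highest members

Put $W(c,0)=\varnothing$. For $1\le j\le t_c$ we perform the following three steps, which we call the *run* for $(c,j)$.

**Step 1: quotas.** Set $q(c)=j$. Whenever $1\le q(x)\le s_x$, give each child $y$ of $x$ the quota $q(y)=\alpha^{x,q(x)}_y$. Let $Q$ be the set of vertices that receive a positive quota. Call $x\in Q$ *terminal* if $q(x)>s_x$. For $x\in Q$ write $\theta(x)=\theta(x,q(x))$.

**Step 2: resistance.** Process the vertices $x\in Q$ from latest to earliest. Put

$$R(x)=V\setminus\bigcup\{V_{dx}: d\in Q,\ d>x,\ d\text{ resists }x\}.$$

For an earlier $w\in Q\cup\{p(c)\}$, say that $x$ *resists* $w$ if

$$|(R(x)\cap V_{xw})\setminus N_x|\ge\theta(x).$$

**Step 3: acceptance.** Accept $p(c)$. Then process $Q$ from earliest to latest, accepting a vertex if it resists every vertex accepted so far.

Let $B$ be the set of accepted vertices, including $p(c)$. For $x\in Q$, let $E(x)$ be the set of voters who prefer $x$ to every member of $B\setminus\{x\}$.

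**Lemma 4.6.** *For every $x\in Q$:*

(i) *$E(x)\subseteq R(x)$;*

(ii) *$x$ is accepted if and only if $|E(x)\setminus N_x|\ge\theta(x)$.*

*Proof.* (i) Let $d>x$ resist $x$. It suffices to find $w\in B\setminus\{x\}$ with $V_{dx}\subseteq V_{wx}$. If $d\in B$, take $w=d$. Otherwise $d$ fails to resist some accepted $w<d$, and necessarily $w\ne x$. By (3), either $[d,x,w]$ or $[d,w,x]$. In the first case $V_{dx}\subseteq V_{dw}$, so $d$ would resist $w$. Thus the second case holds, and (2) gives $V_{dx}\subseteq V_{wx}$.

(ii) If $x$ is rejected, it fails to resist some $w\in B$. By (i), $E(x)\subseteq R(x)\cap V_{xw}$, so $|E(x)\setminus N_x|<\theta(x)$.

If $x$ is accepted, let $w$ be the earlier accepted vertex that $\rho_x$ ranks highest. By (2) and (3), the voters in $V_{xw}$ prefer $x$ to every earlier accepted vertex. Every later accepted vertex resists $x$, so the voters in $R(x)$ prefer $x$ to it. Hence $R(x)\cap V_{xw}\subseteq E(x)$. The inequality follows because $x$ resists $w$. ∎

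The next lemma compares this run with those already performed in smaller subtrees.

**Lemma 4.7.** *If $x\in Q$ is not terminal and $y$ is a child of $x$, then $|E(x)\cap N_y|\le\pi(y,q(y))$.*

*Proof.* If $q(y)=0$, the right-hand side is $|N_y|$. Otherwise consider the run for $(y,q(y))$. It uses the vertex set $Q'=Q\cap T_y$ with the same quotas and thresholds, and it begins Step 3 by accepting $x$. Denote its sets from Step 2 by $R'$. We claim that

$$R'(d)\cap V_{dx}=R(d)\cap V_{dx}\qquad\text{for all }d\in Q'. \tag{5}$$

Argue from the latest $d$ to the earliest. Only vertices $f\in Q$ with $f>d$ and $V_{fd}\cap V_{dx}\ne\varnothing$ can affect either side. For such an $f$, some voter ranks $x$ last in $\{f,d,x\}$, while the reference order ranks $f$ last. So $[f,d,x]$ holds.

This forces $f\in T_y$, since otherwise Lemma 4.1 would give $[f,x,d]$. It also gives $V_{fd}\subseteq V_{fx}$. By (5) for $f$, we obtain $R'(f)\cap V_{fd}=R(f)\cap V_{fd}$. Thus $f$ resists $d$ in both runs or in neither, which proves (5) for $d$.

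Every vertex of $Q'$ accepted in the smaller run resists $x$ there, and by (5) it does so in the larger run too. A voter in $E(x)\subseteq R(x)$ therefore prefers $x$ to all these vertices. By the construction (6) below, applied in the smaller run, each member of $W(y,q(y))$ is one of them or a descendant of one. By Corollary 4.2(ii), the voter prefers $x$ to all of $W(y,q(y))$. If she lies in $N_y$, she is counted by $\pi(y,q(y))$. ∎

Let $K$ be the set of accepted vertices of $Q$ that have no accepted proper ancestor in $Q$. Terminal vertices are accepted, by Lemma 4.5(iii). So each path from $c$ to a terminal vertex meets $K$ exactly once. The quota of any $x\in Q$ is the sum of the terminal quotas in $T_x$, and therefore $\sum_{y\in K}q(y)=j$.

For $y\in K$ put $u(y)=|E(y)\setminus N_y|$.

**Lemma 4.8.** *For every $y\in K$ we have $\theta(y)\le u(y)\le L(\alpha^{y,q(y)-1})$.*

*Proof.* The first inequality is Lemma 4.6(ii). If $y=c$, then $u(y)=0$, since voters outside $N_c$ prefer $p(c)$ to $c$.

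Otherwise $x=p(y)$ is a rejected, nonterminal vertex of $Q$. A voter in $E(y)\setminus N_y$ prefers $x$ to $y$ and so lies in $E(x)$. Splitting these voters by their tops and using Lemma 4.7, we get

$$u(y)\le|E(x)\setminus N_x|+n_x+\sum_{z\ne y}\pi(z,q(z)),$$

where $z$ runs over the other children of $x$.

Suppose that $u(y)>L(\alpha^{y,q(y)-1})$. Then $u(y)>\pi(y,q(y)-1)$ by (II) for $y$. Lemma 4.5(ii) now gives $|E(x)\setminus N_x|\ge\theta(x)$. By Lemma 4.6(ii), $x$ is accepted, a contradiction. ∎

By Lemmas 4.8 and 4.5(i), each $y\in K$ has an allocation $\beta^y$ of size $q(y)-1$ that satisfies (4) with $u=u(y)$, and also $u(y)\le L(\beta^y)$. We define

$$W(c,j)=\bigcup_{y\in K}\Big(\{y\}\cup\bigcup_{z:\,p(z)=y}W(z,\beta^y_z)\Big). \tag{6}$$

This set has exactly $j$ members.

*Proof of Proposition 4.3.* For $j=0$, property (I) is vacuous and both sides of (II) equal $|N_c|$. So let $j\ge1$ in (I) and (II).

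(I) Consider the committee $W^+=W(c,j)\cup\{p(c)\}$. Let $y\in K$ and let $z$ be a child of $y$. By Corollary 4.2(i), voters outside $N_z$ prefer $y$ to all of $T_z$, and voters in $N_z$ prefer $y$ to every other vertex outside $T_z$. So the members of $W(z,\beta^y_z)$ have the same constituencies in $W^+$ as in $W(z,\beta^y_z)\cup\{y\}$, and they satisfy (I) by induction. For the same reason, the constituency of $y$ contains exactly $\pi(z,\beta^y_z)$ voters of $N_z$. It also contains the $n_y$ voters with top $y$.

It remains to count its voters outside $N_y$. Both $W^+$ and $B$ consist of $K\cup\{p(c)\}$ and some descendants of vertices of $K$. By Corollary 4.2(i) and (ii), a voter outside $N_y$ whose favourite in $K\cup\{p(c)\}$ is $y$ also prefers $y$ to all those descendants. Hence the voters in question are exactly those of $E(y)\setminus N_y$.

The constituency of $y$ therefore has $u(y)+L(\beta^y)\ge1$ voters. By the choice of $\beta^y$, neither $u(y)$ nor any $\pi(z,\beta^y_z)$ exceeds half of this number. Corollary 4.2(iii) shows that $y$ is a weak Condorcet winner of it.

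(II) Let $j\le s_c$. If $c$ is accepted, then $c\in W(c,j)$ and $\pi(c,j)=0$. Otherwise take a voter counted by $\pi(c,j)$. She prefers $c$ to $p(c)$, and $p(c)$ to all of $K$. By Corollary 4.2(ii) she lies in $E(c)$. Lemma 4.7 gives

$$\pi(c,j)\le n_c+\sum_{y:\,p(y)=c}\pi(y,q(y))=L(\alpha^{c,j}).$$

(III) If $n_c>0$, then $c$ is terminal in the run for $(c,t_c)$. It is accepted, so the pressure is zero. If $n_c=0$, then $t_c=s_c$. Property (II), with (III) for the children, gives $\pi(c,t_c)\le\sum_y\pi(y,t_y)=0$. ∎

*Proof of Theorem 3.4.* Let $c$ be the only child of $o$, so that $T_c=X$ and $t_c=t(P)$. Every voter ranks $o$ last. By (I) and Lemma 3.3, $W(c,k)$ is a Tiebout committee of size $k$.

The domain $\overline{\mathcal D(P)}$ need not be computed. By Lemma 2.2, $x\in X$ if and only if $V_{xa}\cap V_{xb}\ne\varnothing$ for all $a,b\in A\setminus\{x\}$, not necessarily distinct. The same lemma shows that the never-last member of each triple in $X$ can be read from $P$. By (3), $p(x)$ is the unique earlier vertex with $[x,p(x),a]$ for all other earlier $a$. So $T$ is found with $O(nm^3)$ operations.

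Only sizes $j\le k$ are needed. The allocations $\alpha^{x,j}$ are computed by dynamic programming over the children of each vertex, with $O(mk^2)$ operations in total. There are at most $mk$ runs. Each takes $O(nm^2)$ operations, including the computation of thresholds and of the allocations $\beta^y$. The total is $O(knm^3)$. ∎

## 5 Conclusion

On a peak-pit Condorcet domain, free mobility and local majority rule are compatible with any prescribed number of nonempty communities, up to the number of distinct first choices. An equilibrium can be computed from the rankings in polynomial time. Existence also holds for every intermediate profile on a product of trees. It can fail for single-peaked preferences on a tree, so the two usual ways of passing from a line to a tree behave differently once there are several communities.

We have not proved that every intermediate profile on a median graph yields a Tiebout domain, and we know of no counterexample. By Lemmas 3.3 and 3.7 and Theorem 3.4, a counterexample with the fewest alternatives would have every alternative as a top and no nontrivial clone set. It would also contain a triple on which exactly the orders $abc$, $acb$, $bca$, $cba$ occur.
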